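\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tf}{\tilde f}
\newcommand{\ttheta}{\tilde\theta}
\newcommand{\tTheta}{\tilde\Theta}
\DeclareMathOperator{\EGOP}{EGOP}
\DeclareMathOperator{\sr}{sr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Convergence Guarantee for Adagrad under\\ Expected Gradient Outer Product Reparameterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adagrad keeps one step size per coordinate, so its behavior depends on the basis in which the objective is written. DePavia, Cruzado, Liang, Charisopoulos and Willett proposed using the eigenbasis of the \textit{expected gradient outer product} (EGOP) matrix. For convex objectives with slowly varying Hessians, they bounded the resulting gain in terms of the stable rank of that matrix. We give a short, self-contained proof of their theorem. It rests on one comparison: at every feasible point, the scaled Hessian and the square root of the EGOP matrix dominate each other, up to a factor of two and a small multiple of the identity. The two directions have the same proof. One controls smoothness after the change of basis, and the other controls smoothness before it. The argument also gives explicit constants and a smaller error term.
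\end{abstract}

\section{Introduction}\label{sec:intro}

Diagonal adaptive methods such as Adagrad \cite{duchi,mcmahan} rescale each coordinate of the gradient separately. On smooth convex problems, Adagrad's guarantee is proportional to the sum of the coordinate-wise smoothness constants \cite{liu}. In dimension $d$, a rotation can change this sum by a factor of order $d$.

DePavia et al.\ \cite{depavia} showed that a good rotation can be read off from gradients alone, as the eigenbasis of the \emph{expected gradient outer product} (EGOP) matrix. Their main theorem says that this rotation improves Adagrad's guarantee when the Hessian varies slowly, the EGOP eigenvalues decay, and the leading eigenvector is dense. Their proof expands the EGOP matrix around a minimizer, estimates the smoothness constants in the two bases by two different arguments, and then quotes a convergence bound for Adagrad. We ask:
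\begin{quote}
\centering\textbf{\emph{Is there one elementary fact that controls the smoothness constants in both bases?}}
\end{quote}

There is, and it concerns the square root $Q$ of the EGOP matrix. Let $c$ be the scale of the sampling distribution, $D$ the diameter of the constraint set, and $H$ the Lipschitz constant of the Hessian. For a convex objective $f$ and any feasible point $z$,
\[
X\preceq 2Y+\sqrt2\,HD^2\,I\qquad\text{for both orderings $(X,Y)$ of the pair $Q$, $c\nabla^2f(z)$.}
\]
Taking $Y=Q$ bounds the Hessian by a matrix that is diagonal in the EGOP eigenbasis. Taking $X=Q$ and testing on a sign vector shows that the original smoothness constants are large.

\paragraph{Contributions}
\textbf{(1)} We prove the main theorem of \cite{depavia} under its original hypotheses (Theorem~\ref{thm:main}). The proof consists of the comparison above and a standard regret calculation, both given in full. \textbf{(2)} We show that the same proof reduces the error term from $\sqrt\delta$ to $\delta/\sqrt d$, where $\delta$ measures the variation of the Hessian, and allows a wider range of $\delta$ (Corollary~\ref{cor:sharper}). The statements are in Section~\ref{sec:guarantees} and the proofs are in Appendix~\ref{sec:proofs}.

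\subsection{Related Work}\label{ssec:related}

\paragraph{Guarantees for Adaptive Methods}
The regret bound for diagonal Adagrad is due to Duchi et al.\ \cite{duchi} and McMahan and Streeter \cite{mcmahan}. Levy et al.\ \cite{levy} obtain a $1/T$ rate for the scalar variant on smooth convex problems by bounding the regret in terms of its own square root. Liu et al.\ \cite{liu} do this under coordinate-wise smoothness, Jiang et al.\ \cite{jiang} treat non-convex objectives, and Xie et al.\ \cite{xie} cover general structured preconditioners. Kwon \cite{kwon} combines Adagrad's linearized regret with co-coercivity. Our Lemma~\ref{lem:adagrad} is the bound of Liu et al., proved through the linearized regret as in \cite{kwon}, and we claim no novelty for it. We include a proof that uses smoothness only inside the constraint set, since Theorem~\ref{thm:main} assumes no more than that.

\paragraph{Change of Basis}
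Vyas et al.\ \cite{vyas} and Maes et al.\ \cite{maes} run Adam in bases computed from gradients and report empirical gains. The EGOP eigenbasis was proposed for this purpose in \cite{depavia}, and its effect on implicit bias is studied in \cite{bias}. The proof in \cite{depavia} is the only earlier proof of Theorem~\ref{thm:main} that we know. We take from it the plan of comparing smoothness constants before and after rotation, the second-moment computation for the sampling distribution, and the use of the signs of the leading eigenvector as a test vector. Section~\ref{sec:guarantees} lists the steps that we remove.

\paragraph{EGOP Structure and Matrix Square Roots}
For a quadratic sampled isotropically around its minimizer, the EGOP matrix is a multiple of the squared Hessian. This is a basic example in the theory of active subspaces \cite{constantine}, and our comparison is a robust form of it. The last step of the comparison adapts the classical eigenvector proof that the matrix square root is monotone, a version of which appears in \cite{depavia}. See Bhatia \cite[Chapters V and X]{bhatia} for monotonicity and the associated perturbation bounds.

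\subsection{Notation}

We write $u(i)$ for the $i$th entry of a vector $u$. An unmarked $\norm{\cdot}$ is the Euclidean norm of a vector or the operator norm of a matrix. For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite (PSD), and $\norm{u}_X^2:=\ip{u,Xu}$ for PSD $X$. As in \cite{depavia,jiang,liu}, a function $f$ is \textit{coordinate-wise smooth} within $\Theta\subseteq\R^d$, with nonnegative constants $\vec L=(L_1,\dots,L_d)$, if
\begin{equation}\label{eq:smooth}
|f(y)-f(z)-\ip{\nabla f(z),y-z}|\le\frac12\sum_{i=1}^dL_i\,\big(y(i)-z(i)\big)^2\qquad\text{for all }y,z\in\Theta.
\end{equation}

\section{EGOP Reparameterization}\label{sec:egop}

Fix an objective $f:\R^d\to\R$ and a sampling distribution $\rho$. The EGOP matrix and its eigendecomposition are
\[
\EGOP(f):=\E_{\theta\sim\rho}\big[\nabla f(\theta)\nabla f(\theta)^\T\big]=V\Lambda V^\T .
\]
Here $V$ is orthogonal with columns $v_1,\dots,v_d$, and $\Lambda$ is diagonal with entries $\lambda_1\ge\dots\ge\lambda_d\ge0$. Reparameterization replaces $f$ by $\tf(\ttheta):=f(V\ttheta)$, a constraint set $\Theta$ by $\tTheta:=V^\T\Theta$, and a minimizer $\theta^*$ by $\ttheta^*:=V^\T\theta^*$.

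We work with the square root $Q:=V\Lambda^{1/2}V^\T$. It is tied to the gradients by the identity
\begin{equation}\label{eq:Q}
\norm{Qu}^2=\E_{\theta\sim\rho}\ip{u,\nabla f(\theta)}^2\qquad\text{for all }u\in\R^d.
\end{equation}

\section{Convergence Guarantees under EGOP Reparameterization}\label{sec:guarantees}

Let $f$ be twice differentiable, and let $\Theta$ be a compact convex set with Euclidean diameter $D$. Given $\eta,\epsilon>0$ and $\theta_0\in\Theta$, constrained Adagrad with exact gradients $g_t:=\nabla f(\theta_t)$ is the iteration
\begin{equation}\label{eq:adagrad}\tag{\texttt{Adagrad}}
\theta_{t+1}=\Pi_\Theta^{W_t}\big(\theta_t-\eta W_t^{-1}g_t\big),\qquad
W_t:=\diag\Big(\epsilon^2I+\sum_{j=0}^tg_jg_j^\T\Big)^{1/2}.
\end{equation}
Here $\diag$ keeps the diagonal part of a matrix, and $\Pi_\Theta^W$ is projection onto $\Theta$ in the norm $\norm{\cdot}_W$.

The guarantee involves the \textit{stable rank} and the density of the leading eigenvector,
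\[
\sr(f):=\frac{\sum_{i=1}^d\sqrt{\lambda_i}}{\sqrt{\lambda_1}},\qquad\beta_1:=\frac{\norm{v_1}_1^2}{d}\in[1/d,1].
\]
We take $\lambda_1>0$, as the definition of $\sr(f)$ requires. Throughout, $\vec L$ is any vector for which $f$ satisfies \eqref{eq:smooth} in the \emph{original} coordinates. The two assumptions are those of \cite{depavia}.

\begin{assumption}\label{as:rho}
The distribution $\rho$ is supported in $\Theta$ and has mean $\theta_c$ and covariance $c^2I$. Some local minimum $\theta^*$ of $f:\R^d\to\R$ lies in $\Theta$ and satisfies $\norm{\theta_c-\theta^*}\le c$.
\end{assumption}

\begin{assumption}\label{as:H}
For all $y,z\in\Theta$ we have $\norm{\nabla^2f(y)-\nabla^2f(z)}\le H\norm{y-z}$. With $a:=\lambda_{\max}(\nabla^2f(\theta^*))$, there is $\delta\in[0,\beta_1^2)$ such that
\begin{equation}\label{eq:H}
H\le\frac{\sqrt{\delta\lambda_1+D^2a^2}-Da}{D^2}.
\end{equation}
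\end{assumption}

The following is the main theorem of \cite[Section 3]{depavia}, with $4$ in place of its unspecified absolute constant.

\begin{theorem}[DePavia et al.\ \cite{depavia}]\label{thm:main}
Let $f$ be convex, let $\Theta$ be a ball, and suppose Assumptions~\ref{as:rho} and \ref{as:H} hold. For every $\ttheta_0\in\tTheta$ and $T\ge1$, the iterates of \eqref{eq:adagrad} applied to $\tf$ on $\tTheta$ satisfy
\[
\frac1T\sum_{t=0}^{T-1}\big(\tf(\ttheta_t)-\tf(\ttheta^*)\big)
\le4\Big(\eta+\frac{D^2}{\eta}\Big)^2\frac{\norm{\vec L}_1}{T}
\left(\frac{\sr(f)\sqrt{1+\delta}}{d(\beta_1-\delta)}+\frac{\sqrt{\delta(1+\delta)}}{\beta_1-\delta}\right)+\frac{\epsilon D^2}{\eta T}.
\]
\end{theorem}

Up to constants, the guarantee in the original coordinates \cite{liu} is the same expression without the factor involving $\sr(f)$ and $\delta$. That factor therefore measures the gain from reparameterization. It is at least $\sqrt\delta$ in every dimension. Our proof gives a smaller factor, which tends to zero as $d$ grows with $\sr(f)$, $\beta_1$ and $\delta$ fixed.

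\begin{corollary}[A sharper bound]\label{cor:sharper}
In Theorem~\ref{thm:main}, allow any compact convex $\Theta$ and any $\delta\in[0,\beta_1]$. Let $\tilde D_\infty\le D$ be the $\ell_\infty$ diameter of $\tTheta$. Then
\[
\frac1T\sum_{t=0}^{T-1}\big(\tf(\ttheta_t)-\tf(\ttheta^*)\big)
\le14\Big(\eta+\frac{\tilde D_\infty^2}{2\eta}\Big)^2\frac{\norm{\vec L}_1}{T}
\left(\frac{\sr(f)}{d\,\beta_1}+\frac{\delta}{\sqrt d\,\beta_1}\right)+\frac{\epsilon D^2}{\eta T}.
\]
\end{corollary}

\paragraph{Comparison with the original proof}
In \cite[Appendix A]{depavia}, the EGOP matrix is expanded as a term comparable to $c^2(\nabla^2f(\theta^*))^2$ plus an error matrix, which is bounded by third and fourth moments of $\rho$. The argument then splits in two. The lower bound on $\norm{\vec L}_1$ passes from the squared Hessian to the Hessian through $A^2\preceq\norm{A}A$, and so needs a further estimate of $\norm{\nabla^2 f(\theta^*)}$. The upper bound in the new basis transports $\rho$, proves that the EGOP matrix is equivariant, applies the expansion again, takes matrix square roots, and extends the result from $\theta^*$ to $\Theta$. Altogether there are five helper lemmas, two main lemmas and a theorem on the ratio of the two bounds, followed by the bound quoted from \cite{liu}.

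We compare the lengths $\norm{Qu}$ and $\norm{c\nabla^2f(z)u}$ for one vector $u$ at a time, at an arbitrary point $z$. This is a scalar estimate, symmetric in the two matrices, and it replaces the expansion and both branches. There is no error matrix, no transported distribution and no extension step. The cross term of the expansion, which is the source of the $\sqrt\delta$, is absorbed into a factor of two.

\section{Conclusions and Limitations}

The guarantee for EGOP reparameterization follows from one property: the square root of the EGOP matrix approximates the scaled Hessian from both sides throughout the constraint set. Like the original theorem, our results concern exact gradients, the exact EGOP eigenbasis, and a Hessian that varies little over $\Theta$. They compare upper bounds in the two bases, and they give no lower bound for Adagrad in the original basis.

\begin{thebibliography}{99}

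\bibitem{bhatia} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem{constantine} P.~G. Constantine. \emph{Active Subspaces: Emerging Ideas for Dimension Reduction in Parameter Studies}. SIAM, 2015.

\bibitem{bias} A.~DePavia, V.~Charisopoulos, and R.~Willett. How do simple rotations affect the implicit bias of Adam? arXiv:2510.23804, 2025.

\bibitem{depavia} A.~DePavia, J.~Cruzado, J.~Liang, V.~Charisopoulos, and R.~Willett. Faster adaptive optimization via expected gradient outer product reparameterization. arXiv:2502.01594, 2025.

\bibitem{duchi} J.~Duchi, E.~Hazan, and Y.~Singer. Adaptive subgradient methods for online learning and stochastic optimization. \emph{Journal of Machine Learning Research}, 12, 2011.

\bibitem{jiang} R.~Jiang, D.~Maladkar, and A.~Mokhtari. Convergence analysis of adaptive gradient methods under refined smoothness and noise assumptions. arXiv:2406.04592, 2024.

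\bibitem{kwon} J.~Kwon. A regret minimization approach to fixed-point iterations. arXiv:2509.21653, 2025.

\bibitem{levy} K.~Y. Levy, A.~Yurtsever, and V.~Cevher. Online adaptive methods, universality and acceleration. In \emph{Advances in Neural Information Processing Systems}, 2018.

\bibitem{liu} Y.~Liu, R.~Pan, and T.~Zhang. AdaGrad under anisotropic smoothness. arXiv:2406.15244, 2024.

\bibitem{maes} L.~Maes, T.~H. Zhang, A.~Jolicoeur-Martineau, I.~Mitliagkas, D.~Scieur, S.~Lacoste-Julien, and C.~Guille-Escuret. Understanding Adam requires better rotation dependent assumptions. arXiv:2410.19964, 2024.

\bibitem{mcmahan} H.~B. McMahan and M.~Streeter. Adaptive bound optimization for online convex optimization. In \emph{Conference on Learning Theory}, 2010.

\bibitem{vyas} N.~Vyas, D.~Morwani, R.~Zhao, I.~Shapira, D.~Brandfonbrener, L.~Janson, and S.~Kakade. SOAP: Improving and stabilizing Shampoo using Adam. arXiv:2409.11321, 2024.

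\bibitem{xie} S.~Xie, T.~Wang, S.~Reddi, S.~Kumar, and Z.~Li. Structured preconditioners in adaptive optimization: A unified analysis. arXiv:2503.10537, 2025.

\end{thebibliography}

\appendix

\section{Proofs}\label{sec:proofs}

\paragraph{Notation for proofs}
Put $h:=HD^2$. We have $c>0$, since otherwise $\rho$ is the point mass at $\theta^*$ and $\lambda_1=0$. Hence the convex set $\Theta$ lies in no hyperplane and has an interior point. Since $\nabla f(\theta^*)=0$, every $\theta\in\Theta$ satisfies
\begin{equation}\label{eq:ftc}
\nabla f(\theta)=B_\theta\,(\theta-\theta^*),\qquad B_\theta:=\int_0^1\nabla^2f\big(\theta^*+\tau(\theta-\theta^*)\big)\,d\tau .
\end{equation}

\subsection{Proofs from Section~\ref{sec:guarantees}}

Theorem~\ref{thm:main} follows from two lemmas. The first is the comparison described in the introduction.

\begin{lemma}\label{lem:compare}
Let $f$ be convex with $H$-Lipschitz Hessian on $\Theta$, and suppose Assumption~\ref{as:rho} holds. Then for every $z\in\Theta$,
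\[
c\nabla^2f(z)\preceq2Q+\sqrt2\,hI\qquad\text{and}\qquad Q\preceq2c\nabla^2f(z)+\sqrt2\,hI.
\]
\end{lemma}

The second is the known guarantee for Adagrad discussed in Section~\ref{ssec:related}.

\begin{lemma}\label{lem:adagrad}
Let $f$ be convex with $\nabla f(\theta^*)=0$ for some $\theta^*\in\Theta$. Suppose that on $\Theta$ the Hessian is continuous and $\nabla^2f\preceq M$ for a diagonal matrix $M$. Let $D_\infty$ be the $\ell_\infty$ diameter of $\Theta$. Then the iterates of \eqref{eq:adagrad} satisfy
\[
\sum_{t=0}^{T-1}\big(f(\theta_t)-f(\theta^*)\big)\le\Big(\eta+\frac{D_\infty^2}{2\eta}\Big)^2\tr M+\frac{\epsilon D^2}{\eta}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Let $A:=\nabla^2f(z)$ and fix a unit vector $u$. For $\theta\sim\rho$, consider the random variables
\[
p:=\ip{u,\nabla f(\theta)},\qquad q:=\ip{Au,\theta-\theta^*}.
\]
By \eqref{eq:ftc}, $|p-q|\le\norm{B_\theta-A}\,D\le h$. Hence $p^2\le2q^2+2h^2$ and $q^2\le2p^2+2h^2$. By \eqref{eq:Q} and Assumption~\ref{as:rho},
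\[
\E p^2=\norm{Qu}^2,\qquad
\E q^2=\norm{cAu}^2+\ip{Au,\theta_c-\theta^*}^2\in\big[\norm{cAu}^2,\;2\norm{cAu}^2\big].
\]
So for both $(X,Y)=(cA,Q)$ and $(X,Y)=(Q,cA)$,
\begin{equation}\label{eq:lengths}
\norm{Xu}^2\le4\norm{Yu}^2+2h^2\qquad\text{for every unit vector }u.
\end{equation}
Now suppose $u$ is a unit eigenvector of the symmetric matrix $X-2Y$ with eigenvalue $\mu>0$. Since $Y$ is PSD,
\[
\norm{Xu}^2=\norm{2Yu+\mu u}^2\ge4\norm{Yu}^2+\mu^2 .
\]
By \eqref{eq:lengths}, $\mu\le\sqrt2\,h$. Therefore $X-2Y\preceq\sqrt2\,hI$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:adagrad}]
Let $x_t:=\theta_t-\theta^*$ and $R:=\sum_t\ip{g_t,x_t}$, where sums over $t$ run from $0$ to $T-1$. By convexity it suffices to bound $R$. Put $W_{-1}:=\epsilon I$ and $\Delta_t:=\tr(W_t-W_{t-1})$. The diagonal matrices $W_t$ are nondecreasing, so
\[
\norm{x_t}_{W_t}^2\le\norm{x_t}_{W_{t-1}}^2+D_\infty^2\Delta_t,\qquad
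\norm{g_t}^2_{W_t^{-1}}=\tr\big(W_t^{-1}(W_t^2-W_{t-1}^2)\big)\le2\Delta_t .
\]
Projection does not increase the $W_t$-distance to $\theta^*$. Thus
\begin{align*}
\norm{x_{t+1}}_{W_t}^2&\le\norm{x_t}_{W_t}^2-2\eta\ip{g_t,x_t}+\eta^2\norm{g_t}_{W_t^{-1}}^2\\
&\le\norm{x_t}_{W_{t-1}}^2-2\eta\ip{g_t,x_t}+(D_\infty^2+2\eta^2)\Delta_t .
\end{align*}
Let $w_1,\dots,w_d$ be the diagonal entries of $W_{T-1}$. Summing over $t$ gives
\[
R\le\frac{\epsilon D^2}{2\eta}+K\sum_i(w_i-\epsilon),\qquad K:=\eta+\frac{D_\infty^2}{2\eta}.
\]
The vectors $u_t:=W_{T-1}^{-1}g_t$ satisfy $\sum_tu_t(i)^2\le1$ for each $i$. By \eqref{eq:ftc}, $g_t=B_{\theta_t}x_t$ with $0\preceq B_{\theta_t}\preceq M$. Cauchy--Schwarz now gives
\[
\sum_i(w_i-\epsilon)\le\sum_i\frac{w_i^2-\epsilon^2}{w_i}=\sum_t\ip{u_t,B_{\theta_t}x_t}
\le\Big(\sum_t\norm{u_t}_M^2\Big)^{1/2}\Big(\sum_t\norm{x_t}_{B_{\theta_t}}^2\Big)^{1/2}\le\sqrt{R\tr M}.
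\]
Since $K\sqrt{R\tr M}\le\frac12R+\frac12K^2\tr M$, we conclude that $R\le K^2\tr M+\epsilon D^2/\eta$.
\end{proof}

\subsubsection{Guarantees for convex objectives}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write the error in Lemma~\ref{lem:compare} as $\sqrt2\,h=\kappa\sqrt{\lambda_1}$.

\emph{The error is small.} Condition \eqref{eq:H} rearranges to $h(h+2Da)\le\delta\lambda_1$. We have $\norm{B_\theta}\le a+HD/2$, so \eqref{eq:Q} and \eqref{eq:ftc} give $\sqrt{\lambda_1}\le\max_\Theta\norm{\nabla f}\le Da+h/2$. Hence $2h\sqrt{\lambda_1}\le\delta\lambda_1$, and
\begin{equation}\label{eq:kappa}
\kappa\le\delta/\sqrt2<\beta_1 .
\end{equation}

\emph{After the change of basis.} Conjugating the first inequality of Lemma~\ref{lem:compare} by $V$ shows that, on $\tTheta$,
\[
\nabla^2\tf\preceq M:=\frac1c\big(2\Lambda^{1/2}+\kappa\sqrt{\lambda_1}\,I\big),\qquad
\tr M=\frac{\sqrt{\lambda_1}}{c}\big(2\sr(f)+d\kappa\big).
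\]

\emph{Before the change of basis.} Choose $s\in\{\pm1\}^d$ with $\ip{s,v_1}=\norm{v_1}_1$, and let $z$ be an interior point of $\Theta$. Setting $y=z+\tau s$ in \eqref{eq:smooth}, dividing by $\tau^2/2$ and letting $\tau\to0$ gives $\ip{s,\nabla^2f(z)s}\le\norm{\vec L}_1$. By the second inequality of Lemma~\ref{lem:compare},
\[
d\beta_1\sqrt{\lambda_1}=\sqrt{\lambda_1}\,\ip{s,v_1}^2\le\ip{s,Qs}\le2c\norm{\vec L}_1+d\kappa\sqrt{\lambda_1}.
\]

Eliminating $\sqrt{\lambda_1}/c$ from the last two displays yields
\begin{equation}\label{eq:ratio}
\tr M\le\norm{\vec L}_1\cdot\frac{4\sr(f)/d+2\kappa}{\beta_1-\kappa}.
\end{equation}
Apply Lemma~\ref{lem:adagrad} to $\tf$ on $\tTheta$ with this diagonal matrix $M$, and divide by $T$. The Euclidean and $\ell_\infty$ diameters of $\tTheta$ are at most $D$, and $\kappa\le\delta\le\sqrt{\delta(1+\delta)}$, so the theorem follows.
\end{proof}

The sharper bound needs one more observation, namely that $D$ is at least $\sqrt{2d}\,c$.

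\begin{proof}[Proof of Corollary~\ref{cor:sharper}]
The derivations of \eqref{eq:kappa} and \eqref{eq:ratio} hold for any compact convex $\Theta$ and any $\delta\le\beta_1$. By \eqref{eq:kappa}, $4/(\beta_1-\kappa)\le14/\beta_1$. In view of \eqref{eq:ratio} and Lemma~\ref{lem:adagrad}, it remains to show that $\kappa\le\delta/\sqrt d$.

Take $z=\theta^*$ and $u=v_1$ in the proof of Lemma~\ref{lem:compare}. Then $\norm{B_\theta-A}\le HD/2$, so $|p-q|\le h/2$. The triangle inequality in $L^2(\rho)$ gives $\sqrt{\lambda_1}\le\sqrt2\,ca+h/2$. Since $h\le\delta\sqrt{\lambda_1}/2\le\sqrt{\lambda_1}/2$, we get $\sqrt2\,ca\ge\frac34\sqrt{\lambda_1}$.

For independent $\theta,\theta'\sim\rho$ we have $2dc^2=\E\norm{\theta-\theta'}^2\le D^2$. Hence $Da\ge\frac34\sqrt{d\lambda_1}$. Finally, $2hDa\le\delta\lambda_1$ gives $h\le\frac23\delta\sqrt{\lambda_1/d}$, and so $\kappa\le\frac{2\sqrt2}{3}\,\delta/\sqrt d\le\delta/\sqrt d$.
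\end{proof}

\subsubsection{Smoothness constants of non-convex objectives}

This last observation is not needed for the results above. The comparison of smoothness constants in \cite[Appendix A]{depavia} does not assume convexity, and our argument recovers it in that generality.

In the proof of Lemma~\ref{lem:compare}, only $Y$ has to be PSD. Taking $(X,Y)=(\pm cA,Q)$ therefore gives $-M\preceq\nabla^2\tf\preceq M$ on $\tTheta$ for any $f$ satisfying Assumptions~\ref{as:rho} and \ref{as:H}. By Taylor's theorem, the diagonal entries of $M$ are coordinate-wise smoothness constants for $\tf$ within $\tTheta$. The second inequality of Lemma~\ref{lem:compare} still holds at $z=\theta^*$, where the Hessian is PSD. The bound $\ip{s,\nabla^2f(z)s}\le\norm{\vec L}_1$ extends from the interior of $\Theta$ to $\theta^*$ by continuity, and \eqref{eq:kappa} does not use convexity. Thus \eqref{eq:ratio} holds unchanged.

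\end{document}
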